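# How many shifts does a multishift Newton method need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ARC$_q$K method of Dussault and Orban solves the shifted Newton equations for a prescribed list of shifts and takes one of the solutions as its step. We ask how long such a list must be. For nonconvex problems with a bounded and Lipschitz continuous Hessian, we show that the best worst-case evaluation complexity attainable with $m$ shifts is $\epsilon^{-p_m}$, up to a logarithmic factor, where $p_m=\tfrac32(1-4^{-m})^{-1}$. The optimal order $\epsilon^{-3/2}$, with no logarithmic factor, is attainable if and only if $m\ge\log_4\log(1/\epsilon)-O(1)$. The lower bound holds in three variables, for every rule that selects the shift and the inexact solution. The upper bound is attained by an algorithm that uses no linesearch, no secular equation and no step along a direction of negative curvature, and in which one Lanczos process serves all shifts. We also show that ARC$_q$K itself does not attain the optimal order, however fine its grid. With residual exponent $1+\zeta$, it can take $\Omega(\epsilon^{-(3+\zeta)/2})$ iterations.

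## 1. Introduction

Our subject is the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x),
$$
where $f$ may be nonconvex and has a Lipschitz continuous Hessian. We count the evaluations needed to find $x$ with $\|\nabla f(x)\|<\epsilon$.

Cubic regularization needs $O(\epsilon^{-3/2})$ evaluations (Nesterov and Polyak, 2006; Cartis, Gould and Toint, 2011). That order is optimal (Cartis, Gould and Toint, 2017; Carmon et al., 2020). The steps solve
$$
(\nabla^2f(x)+\lambda I)\,d=-\nabla f(x), \tag{1}
$$
with $\lambda$ determined by a secular equation. In ARC$_q$K, Dussault and Orban (2021) dispense with that equation. They fix a geometric grid of 31 shifts, solve all the systems (1) together with the multishift conjugate gradient (CG) method of Frommer and Maass (1999), and select one solution. This suggests the following class of methods.

**Definition 1.** Let $\Lambda\subset[0,\infty)$. A *fixed-shift method* with shifts $\Lambda$ moves from $x$ to $x+d$ only if $f(x+d)\le f(x)$ and
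$$
\|\nabla f(x)+(\nabla^2f(x)+\lambda I)d\|\le\tfrac12\|\nabla f(x)\|\quad\text{for some }\lambda\in\Lambda. \tag{2}
$$

The set $\Lambda$ may depend on $\epsilon$ and on the constants of the problem class. The choice of $\lambda$ and $d$ at each iteration is otherwise unrestricted.

Other methods that avoid the secular equation and reach or approach the optimal order use additional kinds of steps. Royer, O'Neill and Wright (2020) use one shift of order $\sqrt\epsilon$, together with a linesearch and steps along directions of negative curvature. Gratton, Jerad and Toint (2023) and Zhou et al. (2025) let the shift vary continuously and also follow negative curvature. Simpson and Becker (2026) replace the shifted Hessian with a regularized absolute value. For the regularized Newton method without linesearch of Ueda and Yamashita (2014), the bound is $O(\epsilon^{-2})$; see also Rahbarnia, Monnet and Orban (2026). To our knowledge, the dependence of the complexity on the number of shifts has not been studied.

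In this paper, we determine that dependence. Let $\kappa$ bound the Hessian, let $L$ be its Lipschitz constant, and let $\Delta$ bound $f(x_0)-\inf f$. Set
$$
N_*:=\Delta\sqrt L\,\epsilon^{-3/2},\qquad Q:=\frac{\kappa}{\sqrt{L\epsilon}},\qquad S:=Q^{3/(4^m-1)}. \tag{3}
$$
We give a method with $m$ shifts that takes $O(N_*S(1+\log S)^2)$ iterations. We also prove that every such method takes $\Omega(N_*S)$ iterations in the worst case, once $S$ exceeds an absolute constant. The hidden constants are independent of $m$. One, two, three and four shifts therefore give the exponents $2$, $8/5$, $32/21$ and $128/85$.

In §2, we recall ARC$_q$K and construct a problem on which it is slow. We state and analyze the new algorithm in §3, and describe how to compute its steps in §4. The lower bound is proved in §5.

### Notation

Norms are Euclidean, $\log$ is the natural logarithm, and arithmetic is exact. At a point $x$, we write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. The residual and the model decrease of a step $d$ with shift $\lambda$ are
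$$
r:=g+(H+\lambda I)d,\qquad \delta:=-g^Td-\tfrac12d^THd.
$$
We fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and let $\phi(t):=-\int_0^t\chi$. Thus $\phi(t)=-t$ for $t\le1$, and $\phi(t)\ge\max(-t,-2)$ for all $t$.

## 2. The ARC$_q$K algorithm

All problems in this paper satisfy the following assumption.

**Assumption 1.** The function $f$ is twice continuously differentiable, $f(x_0)-\inf f\le\Delta$, and, for all $x$ and $y$,
$$
\|\nabla^2f(x)\|\le\kappa,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|.
$$

We follow the description of ARC$_q$K in the March 2021 preprint of Dussault and Orban. For each shift $\lambda$ of the grid, CG is applied to (1) from the origin until
$$
\|r\|\le\xi\min(\|g\|,\|d\|)^{1+\zeta}, \tag{4}
$$
where $\xi>0$ and $0<\zeta\le1$. A shift is discarded if CG meets negative curvature first. Among the remaining solutions $d(\lambda)$, the method tries the one that minimizes $\big|\alpha\lambda-\|d(\lambda)\|\big|$, where $\alpha>0$ is a regularization parameter with initial value $\alpha_0$. We only need one feature of the acceptance rule: if the decrease in $f$ equals $\delta$, the step is accepted and $\alpha$ does not decrease.

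Dussault and Orban obtain the bound $O(\epsilon^{-3/(1+\zeta)})$ under the assumption that $\alpha\lambda/\|d\|$ stays between two positive constants. The selection rule does not enforce this, because the shifts that would satisfy it may all have been discarded. Our first result shows that this can happen at every iteration.

**Theorem 1 (Slow convergence of ARC$_q$K).** *Fix $\xi$, $\zeta$, $\alpha_0$ and $B>1$. There are constants $\kappa$, $L$, $\Delta$ and $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and consider any finite grid that contains a shift $\lambda$ with*
$$
\frac{\epsilon^{(1-\zeta)/2}}{4B}\le\lambda\le\frac{\epsilon^{(1-\zeta)/2}}{4}.
$$
*Then there is a function $f:\mathbb R^2\to\mathbb R$ satisfying Assumption 1 on which ARC$_q$K takes at least $\epsilon^{-(3+\zeta)/2}/(4B)$ iterations.*

*Proof.* Choose $\lambda^\circ\in(0,\lambda)$ larger than every grid point below $\lambda$. Set $\omega:=\xi\epsilon^\zeta\lambda^\circ$ and $h:=\epsilon/(2\pi\lambda)$. If $\epsilon_0\le1$ is small enough, then $\omega\le\frac14$, $h\le1$ and $\epsilon\le\alpha_0\lambda^2$. Let $x_0=0$ and
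$$
f(u,v):=\phi(\epsilon u)+\tfrac12\cos v+\omega h^2\sin(u/h)\sin(v/h).
$$
Since $\omega/h\le2\pi\xi\lambda^2\epsilon^{\zeta-1}\le\xi$, the second and third derivatives of $f$ are bounded independently of $\epsilon$ and of the grid. Moreover, $f(x_0)-\inf f\le4$.

At $x_k:=(k\epsilon/\lambda,0)$, for $0\le k\le\lambda/\epsilon^2$, we have
$$
g=\begin{bmatrix}-\epsilon\\0\end{bmatrix},\qquad H=\begin{bmatrix}0&\omega\\\omega&-1/2\end{bmatrix}.
$$
For a grid point $\nu$, the first CG iterate is $(\epsilon/\nu,0)$, and its residual norm is $\xi\epsilon^{1+\zeta}\lambda^\circ/\nu$. There are three cases.

- If $\nu<\lambda$, this iterate violates (4). Because $H+\nu I$ is indefinite, the second CG iteration meets negative curvature and $\nu$ is discarded.
- If $\lambda\le\nu\le1$, this iterate satisfies (4) and is returned.
- If $\nu>1$, then $H+\nu I\succeq\frac14I$, and every CG iterate has norm at most $4\epsilon\le\epsilon/\lambda$.

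Thus every remaining shift satisfies $\nu\ge\lambda$ and $\|d(\nu)\|\le\|d(\lambda)\|\le\alpha_0\lambda$. As long as $\alpha\ge\alpha_0$, the method selects $\lambda$ and tries $x_{k+1}$. If $k+1\le\lambda/\epsilon^2$, the actual and model decreases both equal $\epsilon^2/\lambda$. By induction, the method visits all the $x_k$ above, and the gradient norm is $\epsilon$ at each of them. ∎

Theorem 1 applies to every geometric grid of ratio at most $B$ that covers the relevant range. It also applies when (4) is replaced with $\|r\|\le\xi\|g\|^{1+\zeta}$. For $\zeta=1$, where the conditional bound is $O(\epsilon^{-3/2})$, it gives $\Omega(\epsilon^{-2})$. For the value $\zeta=\frac12$ used in the experiments of Dussault and Orban, it gives $\Omega(\epsilon^{-7/4})$.

## 3. A fixed-shift algorithm

We depart from ARC$_q$K in two ways. A shift is not discarded merely because its system is indefinite, and a shift that fails is left out for a prescribed time.

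### 3.1. Approximate solution of the shifted systems

For $\lambda>0$ and $0<\tau\le\frac1{16}$, we call $d$ *$(\lambda,\tau)$-admissible* at $x$ if
$$
\tau^{-1}\|r\|^2+\tau\lambda^2\|d\|^2\le-\lambda g^Td. \tag{5}
$$
This condition is convex in $d$, whatever the inertia of $H+\lambda I$. We call $d$ *successful* if $f(x)-f(x+d)\ge\frac12\delta$.

**Lemma 1.** *Let Assumption 1 hold, let $g\ne0$, and let $d$ be $(\lambda,\tau)$-admissible.*

*(a) We have $\|r\|\le\frac12\|g\|$, $\ \lambda\|d\|^2\le2\delta$ and $\|r\|^2\le4\tau\lambda\delta$.*

*(b) We have $\|\nabla f(x+d)\|\le2\sqrt{\lambda\delta}+L\delta/\lambda$. In particular, $\delta\ge\epsilon^2/(6\lambda)$ if $\lambda^2\ge L\epsilon$ and $\|\nabla f(x+d)\|\ge\epsilon$.*

*(c) If $\bar d$ is also $(\lambda,\tau)$-admissible, then $-g^Td\le-3g^T\bar d$.*

*(d) If $L\|d\|\le\lambda$ or $\lambda\ge4\kappa$, then $d$ is successful.*

*In addition, an admissible step exists whenever $\lambda\ge4\kappa$.*

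*Proof.* Inequality (5) is equivalent to $\|r\|^2+\|\tau\lambda d+\frac12g\|^2\le\frac14\|g\|^2$, which gives the first bound in (a). Let $\gamma:=-g^Td$. By (5) and the arithmetic-geometric mean inequality, $\|r\|\|d\|\le\gamma/2$. Hence
$$
\delta=\tfrac12\big(\gamma-r^Td+\lambda\|d\|^2\big)\ge\tfrac14\gamma+\tfrac12\lambda\|d\|^2.
$$
Together with $\|r\|^2\le\tau\lambda\gamma$, this proves (a).

The first bound in (b) follows from (a) and
$$
\|\nabla f(x+d)\|\le\|r\|+\lambda\|d\|+\tfrac12L\|d\|^2.
$$
If $\delta<\epsilon^2/(6\lambda)$ and $\lambda^2\ge L\epsilon$, that bound is less than $(2/\sqrt6+1/6)\epsilon<\epsilon$.

For (c), let $\bar r$ and $\bar\gamma$ correspond to $\bar d$. Symmetry of $H$ gives $\gamma-\bar\gamma=r^T\bar d-\bar r^Td$. Apply the Cauchy–Schwarz inequality to $(\tau^{-1/2}r,\tau^{1/2}\lambda d)$ and $(\tau^{1/2}\lambda\bar d,-\tau^{-1/2}\bar r)$. By (5), we obtain $\gamma-\bar\gamma\le\sqrt{\gamma\bar\gamma}\le\frac12(\gamma+\bar\gamma)$, so that $\gamma\le3\bar\gamma$.

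By Taylor's theorem,
$$
f(x+d)-f(x)+\delta\le\min\big(\tfrac16L\|d\|,\ \kappa\big)\|d\|^2.
$$
Under either condition in (d), the right-hand side is at most $\frac14\lambda\|d\|^2\le\frac12\delta$.

Finally, if $\lambda\ge4\kappa$, the exact solution of (1) satisfies $-g^Td\ge\frac34\lambda\|d\|^2$, and hence (5). ∎

Consider shifts that satisfy
$$
\lambda_1\ge\sqrt{L\epsilon},\qquad\lambda_{i+1}\ge4\lambda_i,\qquad\lambda_m\ge4\kappa, \tag{6}
$$
and define
$$
\ell_i:=2+\log\frac{\lambda_i^2}{L\epsilon},\qquad\tau_i:=\prod_{j=1}^i\frac1{128\,\ell_j}. \tag{7}
$$
We may view (1) as a linearly implicit Euler step of duration $1/\lambda$ for the gradient flow. When $\lambda_i$ fails, Algorithm 1 uses only larger shifts until a time $\ell_i/\lambda_i$ has elapsed.

> **Algorithm 1.** Fixed-shift Newton method.
>
> 1. Set $x=x_0$ and $t_1=\dots=t_m=0$.
> 2. If $\|\nabla f(x)\|<\epsilon$, stop.
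> 3. Let $i=1+\max\{j\mid t_j>0\}$, where $\max\emptyset=0$.
> 4. Compute a $(\lambda_i,\tau_i)$-admissible step $d$, or determine that none exists.
> 5. If $d$ exists and is successful, set $x\leftarrow x+d$ and $t_j\leftarrow t_j-\lambda_j/\lambda_i$ for all $j<i$ (*successful iteration*).
> 6. Otherwise, set $t_i\leftarrow\ell_i$ (*unsuccessful iteration*).
> 7. Return to line 2.

By Lemma 1, an iteration with $\lambda_i\ge4\kappa$ is successful, so the index $i$ never exceeds $m$. The same lemma shows that Algorithm 1 is a fixed-shift method. Each iteration evaluates $f$ and its first two derivatives at no more than one new point.

### 3.2. Complexity analysis

We must show that the short steps following a failure achieve a substantial total decrease. The next lemma proves the contrapositive: if they achieve little, a weighted sum of those steps is admissible for the shift that failed.

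The weights discretize the classical formula that expresses a resolvent as the Laplace transform of a semigroup. Bounding the distance travelled by the decrease is the "improve or localize" device of Jin, Netrapalli and Jordan (2018). Li and Lin (2023) also combine a frozen Hessian with averaged iterates, in order to produce a point with small gradient.

**Lemma 2.** *Let Assumption 1 hold, and let*
$$
\mu\ge\sqrt{L\epsilon},\qquad \ell\ge2+\log\frac{\mu^2}{L\epsilon},\qquad 0<\tau\le\frac1{128\ell}.
$$
*For $0\le k<K$, let $y_{k+1}=y_k+d_k$, where $d_k$ is $(\nu_k,\sigma_k)$-admissible at $y_k$ and has model decrease $\delta_k$. Assume that $\|\nabla f(y_k)\|\ge\epsilon$ for $0\le k\le K$, and that*
$$
\nu_k\ge4\mu,\qquad\sigma_k\le\frac{\tau}{128\ell},\qquad\ell\le\sum_{k<K}\frac{\mu}{\nu_k}\le2\ell.
$$
*If*
$$
D:=\sum_{k<K}\delta_k\le\frac{\tau\mu^3}{(32L\ell)^2}, \tag{8}
$$
*then a $(\mu,\tau)$-admissible step exists at $y_0$, and every such step is successful.*

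*Proof.* Let $g_k$ and $H_k$ be the gradient and Hessian at $y_k$, and let $r_k$ be the residual of $d_k$. Set
$$
a_k:=\mu/\nu_k\le\tfrac14,\qquad w_k:=\prod_{j<k}(1-a_j).
$$
Lemma 1(a) gives
$$
\|d_k\|^2\le\frac{2a_k\delta_k}{\mu},\qquad a_k\|r_k\|^2\le\frac{\tau\mu\delta_k}{32\ell}. \tag{9}
$$
By the Cauchy–Schwarz inequality and (8), the length $R:=\sum_{k<K}\|d_k\|$ satisfies
$$
LR\le2L\sqrt{\ell D/\mu}\le\tfrac1{16}\mu\sqrt{\tau/\ell}. \tag{10}
$$

We first choose where to truncate the sum. Since $L^2\delta_k\le\nu_k^3$, Lemma 1(b) gives $\|g_{k+1}\|^2\le9\nu_k\delta_k$. Thus $\sum_{k<K}a_k\|g_{k+1}\|^2\le9\mu D$. The $a_k$ for which $a_0+\dots+a_k\ge\ell-1$ sum to at least one. Hence there is an index $1\le T\le K$ with
$$
\|g_T\|\le3\sqrt{\mu D},\qquad w_T\le e^{1-\ell}\le\frac{L\epsilon}{e\mu^2}\le\frac12.
$$
By (8) and $\ell\ge2$, it follows that $w_T\|g_T\|\le\sqrt\tau\,\epsilon/32$.

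Define
$$
E:=\sum_{k<T}w_k^2\delta_k\le D,\qquad P:=\sum_{k<T}w_k\|d_k\|.
$$
Lemma 1(b) and the inequality $2a_kw_k^2\ge w_k^2-w_{k+1}^2$ yield
$$
E\ge\frac{\epsilon^2}{6\mu}\sum_{k<T}a_kw_k^2\ge\frac{\epsilon^2}{12\mu}(1-w_T^2)\ge\frac{\epsilon^2}{16\mu}.
$$
This bound, (9) and the Cauchy–Schwarz inequality give
$$
w_T\|g_T\|\le\tfrac18\sqrt{\tau\mu E},\qquad P\le2\sqrt{\ell E/\mu},\qquad\sum_{k<T}w_ka_k\|r_k\|\le\tfrac14\sqrt{\tau\mu E}. \tag{11}
$$

Let $A:=H_0+\mu I$ and $p_k:=\sum_{j<k}w_jd_j$. We claim that $p_T$ is admissible. To bound its residual, set
$$
\begin{aligned}
u_k&:=g_k+Ad_k-(1-a_k)g_{k+1}\\
&\phantom{:}=a_kr_k+(H_0-H_k)d_k-(1-a_k)(g_{k+1}-g_k-H_kd_k).
\end{aligned}
$$
Since $\|y_k-y_0\|+\frac12\|d_k\|\le R$, we have $\|u_k\|\le a_k\|r_k\|+LR\|d_k\|$. With $e_k:=\sum_{j<k}w_ju_j$, the definition of $u_k$ telescopes to
$$
g_0+Ap_k=w_kg_k+e_k. \tag{12}
$$
By (10) and (11), $LRP\le\frac18\sqrt{\tau\mu E}$. Therefore the residual $\bar r:=g_0+Ap_T$ and all the $e_k$ with $k\le T$ have norm at most
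$$
W:=\tfrac12\sqrt{\tau\mu E}.
$$
Note also that $WP\le\sqrt{\tau\ell}\,E\le E/11$.

Next, we estimate $-g_0^Tp_T$. Let $\Phi(p):=-2g_0^Tp-p^TAp$. By (12),
$$
\Phi(p_{k+1})-\Phi(p_k)=w_k^2\big(2\delta_k-d_k^T(A-H_k)d_k\big)-2w_kd_k^Te_k.
$$
Because $\|A-H_k\|\le\mu+LR\le2\mu$, (9) gives $|d_k^T(A-H_k)d_k|\le4a_k\delta_k\le\delta_k$. We sum over $k<T$ and use $-g_0^Tp_T=\Phi(p_T)+\bar r^Tp_T$ to obtain
$$
\tfrac12E\le E-3WP\le-g_0^Tp_T\le3E+3WP\le4E.
$$
Consequently,
$$
\tau^{-1}\|\bar r\|^2+\tau\mu^2\|p_T\|^2\le\big(\tfrac14+4\tau\ell\big)\mu E\le\tfrac12\mu E\le-\mu g_0^Tp_T,
$$
which proves the claim.

Finally, let $d$ be any $(\mu,\tau)$-admissible step at $y_0$. By (5) and Lemma 1(c),
$$
\tau\mu\|d\|^2\le-g_0^Td\le12E\le12D.
$$
Now (8) gives $L\|d\|\le\mu$, and Lemma 1(d) shows that $d$ is successful. ∎

**Theorem 2 (Complexity bound of Algorithm 1).** *Let Assumption 1 and (6) hold, and suppose that $\kappa^3\le L^2\Delta$. Then the number of iterations of Algorithm 1 is at most*
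$$
1+\frac{12\Delta\lambda_1}{\epsilon^2}+4096\,\Delta L^2\sum_{i=1}^{m-1}\frac{\ell_i^3}{\tau_i}\,\frac{\lambda_{i+1}}{\lambda_i^4}. \tag{13}
$$

*Proof.* By Lemma 1(b), a successful iteration with index $1$ either is the last iteration or decreases $f$ by at least $\epsilon^2/(12\lambda_1)$. Those iterations account for the first two terms.

Fix $i<m$, let $U_i$ be the number of unsuccessful iterations with index $i$, and set $D_i:=\tau_i\lambda_i^3/(32L\ell_i)^2$. Each such iteration opens a period during which $t_i>0$. For a given $i$, these periods are disjoint, and only indices larger than $i$ are used in them.

Consider a period that is followed by another unsuccessful iteration with index $i$. The ratios $\lambda_i/\lambda_j$ of its successful steps sum to a number in $[\ell_i,\ell_i+\frac14]$, and the gradient norm is at least $\epsilon$ throughout. By (6) and (7), these steps satisfy the hypotheses of Lemma 2 that precede (8), with $(\mu,\ell,\tau)=(\lambda_i,\ell_i,\tau_i)$. The conclusion of the lemma is false at the start of the period, so (8) fails. Hence $f$ decreases by at least $D_i/2$ during the period, and $U_i\le1+2\Delta/D_i$.

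If $U_i>0$, then $\lambda_i<4\kappa$, which implies $D_i\le\Delta$. Thus $U_i\le3\Delta/D_i$ in all cases.

Index $i+1$ is used only while $t_i>0$, so each period contains at most $1+\ell_i\lambda_{i+1}/\lambda_i$ successful iterations with that index. The unsuccessful iterations with index $i$ and the successful ones with index $i+1$ therefore number at most
$$
U_i\Big(2+\frac{\ell_i\lambda_{i+1}}{\lambda_i}\Big)\le\frac{4\Delta}{D_i}\,\frac{\ell_i\lambda_{i+1}}{\lambda_i},
$$
where we used $\ell_i\lambda_{i+1}/\lambda_i\ge8$. Summing over $i$ gives (13). ∎

### 3.3. Choice of the shifts

The remaining bounds are stated under the following normalization.

**Assumption 2.** The constants satisfy $L\epsilon\le\kappa^2$ and $\kappa^3\le L^2\Delta$.

The terms of (13) are balanced when $\lambda_{i+1}/\lambda_i^4$ is roughly constant. This calls for a doubly exponential grid. With $S$ as in (3) and $\vartheta:=1+\log S$, we take
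$$
\lambda_i:=s_i\sqrt{L\epsilon},\qquad s_i:=2^{i^2+1}\,\vartheta^{\,i}\,S^{(4^i-1)/3},\qquad i=1,\dots,m. \tag{14}
$$

**Corollary 1 (Upper bound with $m$ shifts).** *Under Assumptions 1 and 2, Algorithm 1 with the shifts (14) takes at most $CN_*S(1+\log S)^2$ iterations, where $C$ is an absolute constant.*

*Proof.* Assumption 2 gives $S\ge1$ and $N_*\ge Q^3\ge1$. Since $s_1=4\vartheta S$, $s_{i+1}\ge8s_i$ and $s_m\ge4Q$, condition (6) holds. The bound (13) equals
$$
1+N_*\Big(12s_1+4096\sum_{i<m}\frac{\ell_i^3}{\tau_i}\,\frac{s_{i+1}}{s_i^4}\Big).
$$
From (14), $\log s_i\le4^i\vartheta$. Therefore
$$
\ell_i\le3\cdot4^i\vartheta,\qquad\tau_i^{-1}\le384^i\,2^{i(i+1)}\vartheta^{\,i},\qquad\frac{s_{i+1}}{s_i^4}=2^{-3i^2+2i-2}\,\vartheta^{\,1-3i}S.
$$
The $i$th term of the sum is thus at most $C_0^i\,2^{-2i^2}\vartheta^{\,4-2i}S$ for an absolute constant $C_0$. Since $\vartheta^{\,4-2i}\le\vartheta^2$ and $\sum_iC_0^i2^{-2i^2}$ converges, the result follows. ∎

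The order $\epsilon^{-3/2}$ can be obtained without knowing the problem constants. Set $S=2$ in (14) and define $\lambda_i$ for every $i\ge1$. The algorithm never goes past the first shift that is at least $4\kappa$, whose index is at most $\log_4\log(1/\epsilon)+O(1)$. The proof above then gives $O(N_*)$ iterations.

We may also replace $L$ with any fixed guess $\hat L>0$. If $\hat L\ge L$, Assumption 1 holds with $\hat L$. If $\hat L<L$, the parameters are the correct ones for the smaller tolerance $\hat L\epsilon/L$. In both cases, the order in $\epsilon$ is unchanged.

## 4. Lanczos implementation

Line 4 of Algorithm 1 requires no factorization of the Hessian. Condition (5) reads $\psi(d)\le0$, where
$$
\psi(d):=\|g\|^2-2b^Td+d^TGd,
$$
$$
G:=(H+\lambda I)^2+\tau^2\lambda^2I\succ0,\qquad b:=-\big(H+(1+\tfrac12\tau)\lambda I\big)g.
$$
We minimize $\psi$ over the Krylov spaces of $H$ and $g$. This is a damped version of MINRES (Paige and Saunders, 1975).

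Let $V_j=[v_1\ \cdots\ v_j]$ contain the Lanczos vectors. The matrix $V_j^TGV_j$ is positive definite and pentadiagonal, and its entries follow from the Lanczos coefficients. Its Cholesky factorization $R_j^TR_j$ therefore exists, and $R_j$ is obtained from $R_{j-1}$ by appending a column with at most three nonzeros $R_{j-2,j}$, $R_{j-1,j}$ and $R_{jj}$. The vector $(z_1,\dots,z_j)^T:=R_j^{-T}V_j^Tb$ gains one entry per iteration.

Starting from $p_{-1}=p_0=d^{(0)}=0$, the minimizer $d^{(j)}$ of $\psi$ on the range of $V_j$ satisfies
$$
p_j=\frac{v_j-R_{j-1,j}\,p_{j-1}-R_{j-2,j}\,p_{j-2}}{R_{jj}},\qquad d^{(j)}=d^{(j-1)}+z_jp_j,
$$
and $\psi(d^{(j)})=\|g\|^2-z_1^2-\dots-z_j^2$. We stop as soon as this value is nonpositive.

If the Lanczos process terminates first, the range of $V_j$ is invariant under $H$ and contains the global minimizer $G^{-1}b$. In that case, no admissible step exists.

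The Lanczos vectors depend on neither $\lambda$ nor $\tau$. As in ARC$_q$K, one Hessian-vector product per Lanczos iteration serves all shifts. Each shift needs three additional vectors of length $n$, so the optimal grid needs $O(n\log\log(1/\epsilon))$ storage.

## 5. A lower bound for all fixed-shift methods

We use a narrow helical valley, in the spirit of the test function of Fletcher and Powell (1963). Steps with a small shift are long and nearly tangent to the valley, so they climb its wall. Steps with a large shift stay in the valley but are short.

Let $a:=10^7$, $c(z):=\frac1{10}(\cos z,\sin z)$ and $Z>0$. For $x=(u,z)\in\mathbb R^2\times\mathbb R$, define
$$
F(u,z):=\tfrac a2\big\|u-\chi(\|u\|)\,c(z)\big\|^2+\phi(z-Z)-Z.
$$
The first term is periodic in $z$ and equals $\frac a2\|u\|^2$ for $\|u\|\ge2$. Hence there is an absolute constant $M\ge4$ that bounds both $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$. Moreover, $F(c(0),0)=0$, $\inf F\ge-Z-2$, and
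$$
F(u,z)\ge\tfrac a2\max\big(\|u\|-\tfrac1{10},0\big)^2-z. \tag{15}
$$

Write $y:=a(u-c(z))$, and let $\mathcal T:=\{x\mid\|y\|\le1,\ z\le Z\}$. On $\mathcal T$, we have $F=\|y\|^2/(2a)-z$, and the derivatives of $F$ are
$$
g=J^Ty-e_3,\qquad H=aJ^TJ+(y^Tc)\,e_3e_3^T,\qquad J:=\begin{bmatrix}I_2&-c'\end{bmatrix},
$$
where $e_3=(0,0,1)^T$. In particular, $0.9\le\|g\|\le1.49$ and $\|H\|\le2a$.

The tangent $t:=(c',1)$ satisfies $Jt=0$ and $\|t\|=\|J\|\le1.005$. Thus $\|r\|\le\frac12\|g\|$ implies
$$
|t^Tr|\le\tfrac34,\qquad\|Jr\|\le\tfrac34. \tag{16}
$$

**Lemma 3.** *Let $x\in\mathcal T$, and let $d=(d_u,d_z)$ satisfy $\|g+(H+\lambda I)d\|\le\frac12\|g\|$.*

*(a) If $0\le\lambda\le1$, then $F(x+d)>F(x)$.*

*(b) If $\lambda\ge50a$, then $\|d\|\le3/\lambda$, and the value $y^+$ of $y$ at $x+d$ satisfies $\|y^+\|\le1$.*

*Proof.* Suppose that $0\le\lambda\le1$. Since $t^Tr=-1+(y^Tc)d_z+\lambda t^Td$, (16) gives $\frac14\le1.105\|d\|$. Thus $\|d\|\ge\frac15$.

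The first two components of $r$ are $y+aJd+\lambda d_u$, so
$$
a\|Jd\|\le2+\|d\|\le11\|d\|.
$$
Because $d=d_zt+(Jd,0)$, it follows that $|d_z|\ge\frac12\|d\|\ge\frac1{10}$.

Now $u+d_u=(c+d_zc')+(y/a+Jd)$. The first term has norm $\frac1{10}\sqrt{1+d_z^2}$, and the second has norm at most $16\|d\|/a$. Using $\sqrt{1+s^2}-1\ge s/21$ for $s\ge\frac1{10}$, we find
$$
\|u+d_u\|-\frac1{10}\ge\Big(\frac1{420}-\frac{16}a\Big)\|d\|\ge\frac{\|d\|}{500}.
$$
By (15),
$$
F(x+d)-F(x)\ge20\|d\|^2-\|d\|-\frac1{2a}>0,
$$
which proves (a).

Suppose next that $h:=a/\lambda\le\frac1{50}$. From $(\lambda-2a)\|d\|\le\frac32\|g\|$, we obtain $\|d\|\le3/\lambda$. By Taylor's theorem,
$$
\|y^+-y-aJd\|\le\frac{ad_z^2}{20}\le\frac{h^2}2.
$$
Moreover,
$$
aJd=hJ(r-g-Hd),\qquad Jg=y+(1+y^Tc')c',\qquad\|JHd\|\le6.03h.
$$
Together with (16), these relations give
$$
\|y^+\|\le(1-h)+h(0.75+0.11)+7h^2\le1.\qquad∎
$$

A set of $m$ shifts must leave a large gap somewhere. We scale $F$ so that the shifts not covered by Lemma 3 fall into that gap.

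**Theorem 3 (Lower bound with $m$ shifts).** *Let Assumption 2 hold, let $\Lambda\subset[0,\infty)$ have at most $m\ge1$ positive elements, and suppose that $S\ge50aM$. There are $f:\mathbb R^3\to\mathbb R$ and $x_0$ satisfying Assumption 1 such that every fixed-shift method with shifts $\Lambda$ takes at least $N_*S/(6M^3)$ steps to reach $\|\nabla f(x)\|<\epsilon$.*

*Proof.* Let $\hat S:=(Q/M)^{3/(4^m-1)}$, so that $\hat S\ge S/M\ge50a$. Define
$$
\mu_i:=\sqrt{L\epsilon}\;\hat S^{(4^i-1)/3},\qquad i=0,\dots,m+1.
$$
Then $\mu_0=\sqrt{L\epsilon}$ and $\mu_m=\kappa/M$. One of the $m+1$ disjoint intervals $(\mu_i,\mu_{i+1})$ contains no element of $\Lambda$. Call it $(\mu,\nu)$. Its endpoints satisfy
$$
\sqrt{L\epsilon}\le\mu\le\frac\kappa M,\qquad\frac\nu\mu\ge\hat S\ge50a,\qquad\frac{\Delta L^2\nu}{\mu^4}=N_*\hat S.
$$

Choose $Z$ so that $Z+2=\Delta L^2/(M^2\mu^3)$. By Assumption 2, this quantity is at least $M\ge4$, and therefore $Z\ge\Delta L^2/(2M^2\mu^3)$. Define
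$$
f(x):=\frac{M^2\mu^3}{L^2}\,F(\tilde x),\qquad\tilde x:=\frac{L}{M\mu}\,x,
$$
and start from $\tilde x_0=(c(0),0)$. Then
$$
\nabla f(x)=\frac{M\mu^2}{L}\nabla F(\tilde x),\qquad\nabla^2f(x)=\mu\nabla^2F(\tilde x),
$$
and Assumption 1 holds. A step satisfies (2) for $f$ with shift $\lambda$ exactly when the scaled step satisfies it for $F$ with shift $\lambda/\mu$.

By Lemma 3(a), no step with $\lambda\le\mu$ can be taken from a point with $\tilde x\in\mathcal T$. All other shifts are at least $\nu$. By Lemma 3(b) and induction, the scaled iterate after $k$ steps lies in $\mathcal T$, with $z\le3k\mu/\nu$, for all $k\le Z\nu/(3\mu)$. At these points, $\|\nabla f\|\ge0.9M\mu^2/L>\epsilon$. The number of steps therefore exceeds
$$
\frac{Z\nu}{3\mu}\ge\frac{\Delta L^2\nu}{6M^2\mu^4}=\frac{N_*\hat S}{6M^2}\ge\frac{N_*S}{6M^3}.\qquad∎
$$

Theorem 3 counts accepted steps only. It remains valid if the method knows $f$ entirely and may also try the unshifted Newton equations.

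**Corollary 2 (Number of shifts).** *Fix $\kappa$, $L$ and $\Delta$ with $\kappa^3\le L^2\Delta$, let $n\ge3$, and let $\epsilon\to0$.*

*(a) For fixed $m$, the best worst-case complexity of a fixed-shift method with $m$ shifts is $\Omega(\epsilon^{-p_m})$ and $O(\epsilon^{-p_m}\log^2(1/\epsilon))$, where*
$$
p_m=\frac{3/2}{1-4^{-m}}.
$$

*(b) The complexity $O(\epsilon^{-3/2})$ is attainable with $m(\epsilon)$ shifts if and only if*
$$
m(\epsilon)\ge\log_4\log(1/\epsilon)-O(1).
$$

*Proof.* Theorem 3 extends to $n>3$ by letting $f$ depend on three coordinates only, since (2) then implies the same inequality for those coordinates. For fixed $m$, $N_*S$ is a constant multiple of $\epsilon^{-p_m}$ and $S\to\infty$. Thus (a) follows from Corollary 1 and Theorem 3. The same two results show that $O(N_*)$ is attainable exactly when $S$ remains bounded. Since $\log S=3\log Q/(4^m-1)$, this is the condition in (b). ∎

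## Discussion

Each additional shift divides the excess of the complexity exponent over $3/2$ by at least four. With two shifts, Algorithm 1 already has a smaller worst-case exponent than ARC$_q$K has on the grids of Theorem 1, for every $\zeta>1/5$. If $Q=10^{30}$, which is the span of the 31 shifts of ARC$_q$K, the factor $S$ is about $27$ for three shifts and about $2.3$ for four. Our absolute constants are large, however, and we report no numerical experiments, so these figures are not a prediction of practical performance.

The lower bound concerns monotone methods that take the computed solution as their step, with a relative residual of at most $\frac12$. It does not apply once step lengths may be adjusted freely, as the one-shift method of Royer, O'Neill and Wright (2020) shows.

Our bounds count evaluations. Certifying that no admissible step exists may take $n$ Lanczos iterations, and we make no claim of optimality for the number of Hessian-vector products. We also leave open whether the logarithmic factor in Corollary 2(a) can be removed, and whether the exponent in Theorem 1 is sharp for $\zeta<1$.
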